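\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\mathsf{diag}}

\title{From storage functions to simulation functions:\\ a short proof with closed-form comparison functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we simplify the proof of the compositionality theorem of Swikir, Girard, and Zamani. It states that, in a finite network of discrete-time control systems, a positively weighted sum of storage functions is a simulation function whenever the couplings satisfy a matrix inequality, a matrix equality, and a well-posedness inclusion. The original proof takes the comparison functions of the network from three parametric optimization problems. We replace them by two finite minima and a finite sum, and obtain a complete proof that needs no auxiliary lemma. The original statement also admits zero weights. We show that it can then fail, and we determine exactly when it holds. We also shorten the proof of the one-step error bound supplied by a simulation function.
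\end{abstract}

\section{Introduction}

A symbolic model is a finite system that stands in for a control system during controller synthesis. Its size typically grows exponentially with the state dimension, so a model of a large network is assembled from models of its components. One must then turn the error certificates of the components into a certificate for the network.

Dissipativity theory does this by adding storage functions, with weights chosen so that the interconnection makes the total supply nonpositive \cite{Willems,MH,AMP}. Zamani and Arcak \cite[Theorem 4.2]{ZA} applied the idea to abstractions of continuous-time systems. Swikir, Girard, and Zamani \cite[Theorem 2]{SGZ} gave the version for nondeterministic discrete-time systems, which covers symbolic models and is the subject of this note. The approach has since been used for stochastic systems \cite{LSZ}, aggregation \cite{SAZ}, switched systems \cite{SZ}, and hierarchies of models \cite{SHFH}. The proofs in \cite{ZA,SGZ} obtain the output bound, the decay rate, and the input gain of the network from three constrained optimization problems in $N$ variables, where $N$ is the number of subsystems. They need the value functions to be comparison functions, which they assert without proof. The shortest earlier argument known to us, that of \cite[Theorem 8]{SZ}, assumes linear decay rates and no input gain, and it still uses the optimization problem for the output bound.

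In this note, we prove \cite[Theorem 2]{SGZ} for positive weights and arbitrary nonlinear comparison functions without any of these optimization problems. One subsystem suffices for each lower bound. The subsystem with the largest output error gives the output bound, and the one with the largest weighted storage gives the decay. Passing to the largest term of a sum is the familiar device behind the weak triangle inequality for comparison functions; see \cite{Kellett}. The cancellation of the supplies is that of \cite{ZA,SGZ}, and we claim no novelty for it. Our output bound and input gain are at least as good as those of \cite{SGZ}. Our decay rate can be smaller, but the rate of \cite{SGZ} follows from the same proof (Remark~\ref{r:compare}).

The statement in \cite{SGZ} allows weights to vanish, whereas \cite{LSZ,SAZ,SZ} take them positive. We give a counterexample with a zero weight, and a necessary and sufficient condition for the conclusion to hold with such weights. We also reprove the error bound \cite[Theorem 1]{SGZ} without the lemma from \cite{JW} on which its proof relies. The construction of symbolic models for single subsystems in \cite[Section IV]{SGZ} is independent of these arguments and is not revisited.

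\section{Notation and Preliminaries}

\subsection{Notation}
We write $[a_1;\ldots;a_N]$ for stacked vectors, $\diag$ for a block diagonal matrix, $I$ for an identity matrix, and $\id$ for an identity map. The index $i$ ranges over $\{1,\ldots,N\}$. As in \cite{SGZ}, $\|\cdot\|$ is the infinity norm, so that $\|[a_1;\ldots;a_N]\|=\max_i\|a_i\|$. The class $\Kinf$ consists of the continuous, strictly increasing, unbounded maps $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero. It is closed under finite sums, finite minima, positive multiples, composition, and inversion.

\subsection{Discrete-time control systems}
All four definitions in this note are those of \cite{SGZ}. We omit the spaces of input signals, which play no role here.

\begin{definition}
A \emph{control system} $\Sigma=(\mathbb X,\mathbb U,\mathbb W,f,\mathbb Y_1,\mathbb Y_2,h_1,h_2)$ has states in $\mathbb X$, external and internal inputs in $\mathbb U$ and $\mathbb W$, and external and internal outputs in $\mathbb Y_1$ and $\mathbb Y_2$. These are nonempty subsets of finite-dimensional real spaces. The successors of a state $x$ under inputs $u,w$ form the set $f(x,u,w)\subseteq\mathbb X$, and the outputs at $x$ are $h_1(x)\in\mathbb Y_1$ and $h_2(x)\in\mathbb Y_2$. A system with no internal inputs or outputs is written $(\mathbb X,\mathbb U,f,\mathbb Y,h)$.
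\end{definition}

The data of a second system $\hat\Sigma$ carry hats. Either system may be finite or infinite, and either may be nondeterministic.

\subsection{Storage and simulation functions}

\begin{definition}\label{d:storage}
Let $\Sigma,\hat\Sigma$ be control systems with $\hat{\mathbb Y}_1\subseteq\mathbb Y_1$. A continuous map $\mathcal S:\mathbb X\times\hat{\mathbb X}\to\R_{\ge0}$ is a \emph{storage function} from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,\sigma\in\Kinf$, $\rho\in\Kinf\cup\{0\}$, $\epsilon\ge0$, matrices $W,\hat W,H$, and a symmetric matrix $X$ with the following two properties. First, for all $x,\hat x$,
\begin{equation}\label{e:S1}
\alpha(\|h_1(x)-\hat h_1(\hat x)\|)\le\mathcal S(x,\hat x).
\end{equation}
Second, for all $x,\hat x,\hat u$ there is $u$ such that, for all $w,\hat w$ and all $x^+\in f(x,u,w)$, some $\hat x^+\in\hat f(\hat x,\hat u,\hat w)$ satisfies
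\begin{equation}\label{e:S2}
\mathcal S(x^+,\hat x^+)-\mathcal S(x,\hat x)\le-\sigma(\mathcal S(x,\hat x))+\rho(\|\hat u\|)+z^TXz+\epsilon,
\end{equation}
where $z=[Ww-\hat W\hat w;\ h_2(x)-H\hat h_2(\hat x)]$. The two parts of $z$ divide $X$ into blocks $X^{11},X^{12},X^{21},X^{22}$.
\end{definition}

\begin{definition}\label{d:sim}
Let $\Sigma,\hat\Sigma$ have no internal inputs or outputs. A continuous map $V:\mathbb X\times\hat{\mathbb X}\to\R_{\ge0}$ is a \emph{simulation function} from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,\sigma\in\Kinf$, $\rho\in\Kinf\cup\{0\}$, and $\varepsilon\ge0$ with the following two properties. First, for all $x,\hat x$,
\begin{equation}\label{e:V1}
\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x).
\end{equation}
Second, for all $x,\hat x,\hat u$ there is $u$ such that, for all $x^+\in f(x,u)$, some $\hat x^+\in\hat f(\hat x,\hat u)$ satisfies
\begin{equation}\label{e:V2}
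V(x^+,\hat x^+)-V(x,\hat x)\le-\sigma(V(x,\hat x))+\rho(\|\hat u\|)+\varepsilon.
\end{equation}
\end{definition}

The following result, \cite[Theorem 1]{SGZ}, explains how a simulation function controls the output error. It is not used in Section~\ref{s:comp}. Its original proof invokes \cite[Lemma B.1]{JW} to replace $\sigma$ by a minorant $\hat\sigma$ for which $\id-\hat\sigma$ is increasing. We keep the two-case argument of \cite{JW,SGZ}, but we evaluate $\sigma$ at the successor, which makes the replacement unnecessary.

\begin{theorem}\label{t:error}
Let $V$ be a simulation function from $\hat\Sigma$ to $\Sigma$. There are $\varphi\ge0$, $\gamma\in\Kinf\cup\{0\}$, and $\lambda\in\Kinf$ with $\lambda(r)<r$ for $r>0$ such that, with the same quantifiers as in \eqref{e:V2},
\[
\alpha(\|h(x^+)-\hat h(\hat x^+)\|)\le V(x^+,\hat x^+)\le\max\{\lambda(V(x,\hat x)),\ \gamma(\|\hat u\|)+\varphi\}.
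\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{e:V1}. Put $\theta(r)=\sigma^{-1}(2r)+r$. Then $\lambda=(\id+\sigma/2)^{-1}$, $\gamma=\theta\circ(2\rho)$, and $\varphi=\theta(2\varepsilon)$ are of the required types. Write \eqref{e:V2} as $v^+\le v-\sigma(v)+d$, where $d=\rho(\|\hat u\|)+\varepsilon$. If $\sigma(v)\le2d$, then
\[
v^+\le v+d\le\theta(d)\le\theta(2\max\{\rho(\|\hat u\|),\varepsilon\})\le\gamma(\|\hat u\|)+\varphi.
\]
Otherwise $v^++\sigma(v)/2\le v$. In particular $v^+\le v$, so $v^++\sigma(v^+)/2\le v$, that is, $v^+\le\lambda(v)$.
\end{proof}

\section{Compositionality Result}\label{s:comp}

This section recalls how subsystems are coupled and then proves the main theorem.

\subsection{Interconnected systems}

\begin{definition}\label{d:net}
Let $\Sigma_1,\ldots,\Sigma_N$ be control systems, $N\ge1$, and let $M$ be a matrix with $M\prod_i\mathbb Y_{2i}\subseteq\prod_i\mathbb W_i$. Their \emph{interconnection} through $M$ has state set $\prod_i\mathbb X_i$, input set $\prod_i\mathbb U_i$, output set $\prod_i\mathbb Y_{1i}$, and maps
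\[
f(x,u)=\prod_i f_i(x_i,u_i,w_i),\qquad h(x)=[h_{11}(x_1);\ldots;h_{1N}(x_N)],
\]
where $[w_1;\ldots;w_N]=M[h_{21}(x_1);\ldots;h_{2N}(x_N)]$.
\end{definition}

\subsection{Composing simulation functions from storage functions}

For each $i$, let $\mathcal S_i$ be a storage function from $\hat\Sigma_i$ to $\Sigma_i$, and attach the subscript $i$ to its data in Definition~\ref{d:storage}. Let $W,\hat W,H$ be block diagonal with blocks $W_i,\hat W_i,H_i$, respectively. For weights $\mu=[\mu_1;\ldots;\mu_N]$, set
\[
X_\mu=\begin{bmatrix}X_\mu^{11}&X_\mu^{12}\\ X_\mu^{21}&X_\mu^{22}\end{bmatrix},\qquad
X_\mu^{ab}=\diag(\mu_1X_1^{ab},\ldots,\mu_NX_N^{ab}).
\]

\begin{theorem}\label{t:main}
Let $\Sigma$ be the interconnection of $\Sigma_1,\ldots,\Sigma_N$ through $M$. Suppose that weights $\mu_i>0$ and a matrix $\hat M$ satisfy
\begin{gather}
\begin{bmatrix}WM\\ I\end{bmatrix}^TX_\mu\begin{bmatrix}WM\\ I\end{bmatrix}\preceq0,\label{e:C1}\\
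WMH=\hat W\hat M,\label{e:C2}\\
\hat M\textstyle\prod_i\hat{\mathbb Y}_{2i}\subseteq\prod_i\hat{\mathbb W}_i,\label{e:C3}
\end{gather}
and let $\hat\Sigma$ be the interconnection of $\hat\Sigma_1,\ldots,\hat\Sigma_N$ through $\hat M$. Then $V(x,\hat x)=\sum_i\mu_i\mathcal S_i(x_i,\hat x_i)$ is a simulation function from $\hat\Sigma$ to $\Sigma$, with
\begin{equation}\label{e:gains}
\alpha=\min_i\mu_i\alpha_i,\qquad
\sigma(r)=\min_i\mu_i\sigma_i\Big(\frac r{N\mu_i}\Big),\qquad
\rho=\sum_i\mu_i\rho_i,\qquad
\varepsilon=\sum_i\mu_i\epsilon_i.
\end{equation}
\end{theorem}

\begin{proof}
The map $V$ is continuous and nonnegative. Being finite minima and sums, $\alpha,\sigma$ lie in $\Kinf$ and $\rho$ lies in $\Kinf\cup\{0\}$.

Fix $x,\hat x$, and write $s_i=\mathcal S_i(x_i,\hat x_i)$ and $v=V(x,\hat x)$. Choose $j$ with $\|h_{1j}(x_j)-\hat h_{1j}(\hat x_j)\|=\|h(x)-\hat h(\hat x)\|$, and $k$ with $\mu_ks_k\ge v/N$. By \eqref{e:S1} and \eqref{e:gains},
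\begin{equation}\label{e:largest}
\alpha(\|h(x)-\hat h(\hat x)\|)\le\mu_js_j\le v,\qquad
\sigma(v)\le\mu_k\sigma_k(s_k)\le\sum_i\mu_i\sigma_i(s_i).
\end{equation}
The first chain proves \eqref{e:V1}.

Let $y,\hat y$ be the stacked internal outputs at $x,\hat x$. The internal inputs $w=My$ and $\hat w=\hat M\hat y$ are admissible by Definition~\ref{d:net} and \eqref{e:C3}. With $e=y-H\hat y$, condition \eqref{e:C2} gives $Ww-\hat W\hat w=WMe$. Hence, by the definition of $X_\mu$ and \eqref{e:C1},
\begin{equation}\label{e:supply}
\sum_i\mu_iz_i^TX_iz_i=[WMe;e]^TX_\mu[WMe;e]\le0.
\end{equation}

Given $\hat u$, take each $u_i$ from Definition~\ref{d:storage}. For any $x^+\in f(x,u)$, that definition provides $\hat x_i^+\in\hat f_i(\hat x_i,\hat u_i,\hat w_i)$ satisfying \eqref{e:S2}, and these stack to a point $\hat x^+\in\hat f(\hat x,\hat u)$. Add the inequalities \eqref{e:S2} with weights $\mu_i$. By \eqref{e:supply} and $\|\hat u_i\|\le\|\hat u\|$,
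\begin{equation}\label{e:sum}
V(x^+,\hat x^+)-v\le-\sum_i\mu_i\sigma_i(s_i)+\rho(\|\hat u\|)+\varepsilon.
\end{equation}
The second chain in \eqref{e:largest} turns this into \eqref{e:V2}.
\end{proof}

The rest of this section is not needed for Theorem~\ref{t:main}. It shows that nothing is lost relative to \cite{SGZ}, either in the estimates or in the admissible weights.

\begin{remark}\label{r:compare}
In place of $\alpha,\sigma,\rho$, the proof in \cite{SGZ} uses $\overline\alpha^{\,-1},\sigma^*,\rho^*$, where, with $t$ ranging over $\R_{\ge0}^N$,
\[
\overline\alpha(r)=\max_{\mu^Tt=r}\sum_i\alpha_i^{-1}(t_i),\qquad
\sigma^*(r)=\min_{\mu^Tt=r}\sum_i\mu_i\sigma_i(t_i),\qquad
\rho^*(r)=\max_{\|t\|=r}\sum_i\mu_i\rho_i(t_i).
\]
Monotonicity gives $\rho^*=\rho$. Testing vectors $t$ supported on one coordinate, and applying the second chain in \eqref{e:largest} to $t$, gives
\[
\alpha^{-1}(r)=\max_i\alpha_i^{-1}(r/\mu_i)\le\overline\alpha(r),\qquad
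\sigma(r)\le\sigma^*(r)\le\sigma(Nr).
\]
Thus only the decay rate in \eqref{e:gains} can be more conservative than its counterpart.

Sharper rates can be read off \eqref{e:sum}. If $\sigma_i(r)\ge\kappa r$ for some $\kappa>0$ and all $i,r$, then \eqref{e:V2} holds with the rate $\kappa r$, whatever the value of $N$. In general it holds with $\sigma^*$. To check that $\sigma^*\in\Kinf$, write $\sigma^*(r)$ as the minimum of $\sum_i\mu_i\sigma_i(rp_i)$ over the compact set $\{p\ge0:\mu^Tp=1\}$. This shows that $\sigma^*$ is continuous and vanishes at zero. For $r<r'$, testing a minimizer for $r'$ gives $\sigma^*(r)<\sigma^*(r')$. Finally, $\sigma^*\ge\sigma$ is unbounded.
\end{remark}

The statement in \cite{SGZ} asks only for $\mu_i\ge0$. A subsystem of weight zero is invisible to $V$, and the conclusion then survives only in degenerate cases.

\begin{proposition}\label{p:zero}
Assume the hypotheses of Theorem~\ref{t:main}, except that $\mu_i\ge0$. Put $v_0=\inf V$ and $d_i=\sup_{x_i,\hat x_i}\|h_{1i}(x_i)-\hat h_{1i}(\hat x_i)\|$. The second property in Definition~\ref{d:sim} always holds. The map $V$ is a simulation function from $\hat\Sigma$ to $\Sigma$ if and only if every $i$ with $\mu_i=0$ satisfies either $d_i=0$, or both $d_i<\infty$ and $v_0>0$.
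\end{proposition}

\begin{proof}
The derivation of \eqref{e:sum} uses only $\mu_i\ge0$. The second chain in \eqref{e:largest} remains valid when $k$ and the minimum defining $\sigma$ are restricted to positive weights. If there are none, then $V\equiv0$ and we take $\sigma=\id$. This proves \eqref{e:V2}.

Suppose the stated condition holds. For each $i$ with $\mu_i=0$, replace $\mu_i\alpha_i$ in \eqref{e:gains} by $\id$ if $d_i=0$, and by $(v_0/d_i)\,\id$ otherwise. This function is in $\Kinf$, and its value at the $i$th output error is at most $v_0\le V$. So \eqref{e:V1} follows as before.

Conversely, suppose \eqref{e:V1} holds for some $\alpha\in\Kinf$, and let $\mu_i=0$. Then $\alpha(\|h_{1i}(x_i)-\hat h_{1i}(\hat x_i)\|)\le V(x,\hat x)$, and the right side does not depend on $(x_i,\hat x_i)$. Hence $d_i\le\alpha^{-1}(v_0)$, which implies the condition.
\end{proof}

\section{Examples}

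Consider first the Laplacian network of \cite[Section V]{SGZ}. The data reported there are $\mu_i=1$, $\alpha_i(r)=r^2$, $\rho_i=0$, and $\sigma_i(r)=\kappa r$ with $0<\kappa\le1/2$. For these data, Theorem~\ref{t:main} gives $\alpha(r)=r^2$ and $\rho=0$, and Remark~\ref{r:compare} gives the decay rate $\kappa r$. These are the functions stated for that example in \cite{SGZ}, and none depends on $N$. The general construction of \cite{SGZ} gives $\overline\alpha(r)=\sqrt{Nr}$, and hence only $r^2/N$ in place of $r^2$.

Next we show that a zero weight can invalidate the conclusion. For $i=1,2$, let $\hat\Sigma_i=\Sigma_i$ be given by
\[
\mathbb X_i=\mathbb Y_{1i}=\{0,1\},\quad
\mathbb U_i=\mathbb W_i=\mathbb Y_{2i}=\{0\},\quad
f_i\equiv\{0\},\quad h_{1i}=\id,\quad h_{2i}\equiv0.
\]
Then $\mathcal S_i=|x_i-\hat x_i|$ is a storage function with $\alpha_i=\sigma_i=\id$, $W_i=\hat W_i=H_i=1$, and $\rho_i,\epsilon_i,X_i$ all zero. Conditions \eqref{e:C1}--\eqref{e:C3} hold with $M=\hat M=0$ and $\mu=[1;0]$. At $x=[0;1]$ and $\hat x=[0;0]$, however, $V$ is zero and the output error is one. No $\alpha\in\Kinf$ satisfies \eqref{e:V1}.

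\section{Conclusion}

For positive weights, the compositionality theorem of \cite{SGZ} follows from two largest-term estimates and one summation of the local dissipation inequalities. The comparison functions of the network come out in closed form, and no value function has to be analyzed. When some weights vanish, the conclusion holds exactly in the cases listed in Proposition~\ref{p:zero}.

\end{document}
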